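# A short proof of the Li–Song weak convergence theorem for inverse-monotone operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short self-contained proof of the theorem of Li and Song on a two-step projection method for finding a zero of an operator $A$ in a closed convex set $C$. The Banach space is uniformly smooth and strictly convex, its duality mapping is weakly sequentially continuous, and the weights of the method lie in $[0,b]$ for some $b<1$. If $A$ is hemicontinuous, monotone and inverse-monotone on $C$, and its monotonicity poles are exactly its zeros in $C$, then the iterates converge weakly to the zero in $C$ that minimizes their limiting Bregman distance. The argument also gives the two companion theorems of Li and Song, in which the forward step is nonexpansive.

**Keywords** Extragradient method · Inverse-monotone operators · Generalized projection · Weakly sequentially continuous duality mapping · Weak convergence

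**Mathematics Subject Classification (2020)** 47H05 · 47J05 · 47J25

## 1 Introduction

Consider a real Banach space $X$, a single-valued operator $A\colon X\to X^*$ and a nonempty closed convex set $C\subseteq X$. We are concerned with the iterative solution of the constrained equation

$$Av=0,\qquad v\in C, \tag{1.1}$$

whose solution set is denoted by $C_0$. Suppose that $X$ is uniformly smooth and strictly convex, with duality mapping $J$. For a fixed $\alpha>0$, the solutions are the fixed points in $C$ of the forward step

$$Tx=J^{-1}(Jx-\alpha Ax), \tag{1.2}$$

which is written $A_\alpha$ in [10]. Butnariu and Resmerita [4] studied, for more general Bregman distances, the method

$$x_{n+1}=\Pi_C Tx_n, \tag{1.3}$$

where $\Pi_C$ is the generalized projection onto $C$. They gave conditions under which its weak cluster points solve (1.1); see also [3].

Li and Song [10] combined (1.3) with the averaging in $X^*$ used in [8], and obtained the scheme

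$$\begin{cases}x_0,x_1\in C,\\ z_n=J^{-1}\big((1-\beta_n)JTx_n+\beta_nJTx_{n-1}\big),\\ x_{n+1}=\Pi_Cz_n,\qquad n\ge1.\end{cases}\tag{1.4}$$

They assume that $X$ is uniformly smooth and uniformly convex, that $J$ is weakly sequentially continuous, and that $\{\beta_n\}\subset[0,1)$ is nonincreasing. Their main result [10, Theorem 3.1] concerns an operator that is hemicontinuous, monotone and inverse-monotone on $C$, with $C_0$ as its set of monotonicity poles. It states that $\{x_n\}$ converges weakly to the unique $u\in C_0$ satisfying

$$\lim_{n\to\infty}\big(\phi(u,x_n)+\beta_{n-1}\phi(u,x_{n-1})\big)=\min_{v\in C_0}\lim_{n\to\infty}\big(\phi(v,x_n)+\beta_{n-1}\phi(v,x_{n-1})\big), \tag{1.5}$$

where $\phi$ is the Bregman distance of $\|\cdot\|^2$.

Their proof, the only one we know of, works with the two-term sums in (1.5) and treats $\lim\beta_n>0$ and $\lim\beta_n=0$ separately. The first case requires $\|x_{n+1}-x_n\|\to0$, which is derived from Xu's inequality [17]. Each case has its own weak convergence lemma and its own proposition on the strong convergence of the projections of $x_n$ onto the solution set. Cluster points are located by Rockafellar's maximality theorem [15].

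The proof below needs none of these steps. We observe that inequality (3.5) of [10] already forces $\phi(v,x_n)$ itself to converge, to a limit $\ell(v)$, for every $v\in C_0$. Any weak cluster point $u\in C_0$ then satisfies

$$\ell(v)=\ell(u)+\phi(v,u),\qquad v\in C_0 .$$

This one identity gives both the uniqueness of the cluster point and (1.5). Only textbook facts about $X$ and $J$ are quoted. The hypotheses also become weaker: strict convexity replaces uniform convexity, and weak convergence needs only $0\le\beta_n\le b<1$.

The individual tools are known; the contribution is the reduction of the theorem to them. Lemma 2.1 is a variable-weight, two-term form of Copson's theorem [7], proved by the classical device of a running maximum. Scalar convergence properties of this kind underlie the work of Combettes and Pennanen [6] and Combettes and Glaudin [5] on iterations with memory in Hilbert spaces, which is the closest precedent for our approach. Lemma 2.2 is a dual form of a result of Kamimura and Takahashi [9]. Lemma 3.2 follows Opial's argument [13]; see [11,14] for Bregman versions and [2, Sect. 3] for the Hilbert space form of the identity above. Cluster points are located by Minty's device [12] in Theorem 3.1, and by a variant of a demiclosedness principle from [4] in Theorem 3.2.

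## 2 Preliminaries

Throughout, $X$ is a real, uniformly smooth and strictly convex Banach space. This includes every uniformly smooth and uniformly convex space. The norm of $X^*$ is $\|\cdot\|_*$, the pairing is written in either order, and $\rightharpoonup$ denotes weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence.

We use the following standard facts (see [16]). The space $X$ is reflexive and $\|\cdot\|^2$ is strictly convex. The duality mapping, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|_*^2$, is the derivative of $\frac12\|\cdot\|^2$. It is a bijection of $X$ onto $X^*$ and is uniformly norm to norm continuous on bounded sets. It is called *weakly sequentially continuous* if $y_n\rightharpoonup y$ implies $Jy_n\rightharpoonup Jy$.

Following Alber [1], put

$$\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|Jx\|_*^2 .$$

This expression is convex in $Jx$, strictly convex in $y$, and at least $(\|y\|-\|x\|)^2$. Since $\phi(x,x)=0$, it vanishes only for $y=x$. Expanding both sides gives the three-point identity

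$$\phi(v,x)=\phi(v,w)+\phi(w,x)+2\langle v-w,Jw-Jx\rangle,\qquad v,w,x\in X. \tag{2.1}$$

We record three consequences.

First, $\Pi_Cx$ is by definition the unique minimizer over $C$ of the continuous, coercive and strictly convex function $\phi(\cdot,x)$. For $w=\Pi_Cx$ and $v\in C$, the last term of (2.1) is the derivative of this function at $w$ in the direction $v-w$, so it is nonnegative. Hence

$$\phi(v,\Pi_Cx)\le\phi(v,x),\qquad v\in C,\ x\in X. \tag{2.2}$$

Second, if $J$ is weakly sequentially continuous, then (2.1) with $w=u$ and $x=y_n$ shows that

$$y_n\rightharpoonup u\quad\Longrightarrow\quad \phi(v,y_n)-\phi(u,y_n)\to\phi(v,u)\quad\text{for every }v\in X. \tag{2.3}$$

Third, since $Jx-JTx=\alpha Ax$, the choice $w=Tx$ gives

$$\phi(v,x)=\phi(v,Tx)+\phi(Tx,x)+2\alpha\langle Ax,Tx-v\rangle. \tag{2.4}$$

For $v=x$ the left side is zero, and therefore

$$\langle Ax,Tx-x\rangle\ge0\quad\Longrightarrow\quad Tx=x,\ \text{ that is, } Ax=0. \tag{2.5}$$

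The operator $A$ is *monotone* on $C$ if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *hemicontinuous* on $C$ if its restriction to each segment in $C$ is weak* continuous. The following notions from [4,10] are understood relative to $\frac12\|\cdot\|^2$ and the fixed constant $\alpha$. The set of *monotonicity poles* of $A$ is

$$A_0=\{v\in C \mid \langle Ax,Tx-v\rangle\ge0\text{ for all }x\in C\},$$

and $A$ is *inverse-monotone* on $C$ if $A_0\ne\emptyset$. Taking $x=v$ and using (2.5), we see that $A_0\subseteq C_0$. By (2.4),

$$\phi(v,Tx)+\phi(Tx,x)\le\phi(v,x),\qquad v\in A_0,\ x\in C. \tag{2.6}$$

**Lemma 2.1** *Let $c_n\ge0$ for $n\ge0$. If $0\le\beta_n\le b<1$ and $c_{n+1}\le(1-\beta_n)c_n+\beta_nc_{n-1}$ for $n\ge1$, then $\{c_n\}$ converges.*

*Proof* Put $m_n=\max\{c_n,c_{n-1}\}$. Both $c_n$ and $c_{n+1}$ are at most $(1-\beta_n)c_n+\beta_nm_n$, and hence so is $m_{n+1}$. It follows that

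$$0\le(1-b)(m_n-c_n)\le m_n-m_{n+1}.$$

Thus the nonnegative sequence $\{m_n\}$ is nonincreasing, so it converges, and $m_n-c_n\to0$. □

**Lemma 2.2** *If $\{x_n\},\{y_n\}\subset X$, $\{y_n\}$ is bounded and $\phi(y_n,x_n)\to0$, then $\|Jx_n-Jy_n\|_*\to0$.*

*Proof* Given $\varepsilon>0$, choose $t>0$ such that $\|J(y_n+h)-Jy_n\|_*\le\varepsilon$ for all $n$ and all $\|h\|\le t$. For such $h$, (2.1) with $w=y_n+h$ gives

$$\phi(y_n,x_n)\ge2\langle h,Jx_n-J(y_n+h)\rangle\ge2\langle h,Jx_n-Jy_n\rangle-2t\varepsilon .$$

Taking the supremum over $h$, we get $\|Jx_n-Jy_n\|_*\le\varepsilon+\phi(y_n,x_n)/(2t)$. The claim follows, since $\varepsilon$ is arbitrary. □

## 3 Convergence theorems

In this section $\{x_n\}$ is generated by (1.4), and we assume:

**(H)** $X$ is uniformly smooth and strictly convex, $J$ is weakly sequentially continuous, $C\subseteq X$ is nonempty, closed and convex, and $0\le\beta_n\le b<1$ for all $n\ge1$.

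A nonincreasing sequence in $[0,1)$ converges and is bounded by $b=\beta_1<1$. So the setting of [10] satisfies (H), with convergent weights.

**Lemma 3.1** *Assume (H). Suppose that $C_0\neq\emptyset$ and*

$$\phi(v,Tx)\le\phi(v,x),\qquad v\in C_0,\ x\in C. \tag{3.1}$$

*Then, for each $v\in C_0$, the sequences $\{\phi(v,x_n)\}$ and $\{\phi(v,Tx_n)\}$ have a common finite limit $\ell(v)$. In particular, $\{x_n\}$ and $\{Tx_n\}$ are bounded.*

*Proof* Put $c_n=\phi(v,Tx_n)$. By (3.1), (2.2) and the convexity of $\phi(v,z)$ in $Jz$,

$$c_{n+1}\le\phi(v,x_{n+1})\le\phi(v,z_n)\le(1-\beta_n)c_n+\beta_nc_{n-1}.$$

By Lemma 2.1, $\{c_n\}$ converges. Both ends of this chain tend to its limit, and hence so does $\phi(v,x_{n+1})$. Boundedness follows from $\phi(v,x)\ge(\|v\|-\|x\|)^2$. □

**Lemma 3.2** *In the setting of Lemma 3.1, suppose that every weak cluster point of $\{x_n\}$ lies in $C_0$. Then $\{x_n\}$ converges weakly to a point $u\in C_0$, and*

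$$\ell(v)=\ell(u)+\phi(v,u),\qquad v\in C_0. \tag{3.2}$$

*If $\{\beta_n\}$ converges, then $u$ is the only element of $C_0$ satisfying (1.5).*

*Proof* Let $u$ be any weak cluster point. Applying (2.3) to a subsequence converging weakly to $u$, we obtain (3.2). So $u$ is the unique minimizer of $\ell$ on $C_0$. As $\ell$ does not depend on the subsequence, the bounded sequence $\{x_n\}$ has exactly one weak cluster point, and by reflexivity it converges weakly to that point.

If $\beta_n\to\beta$, the limit on the right of (1.5) equals $(1+\beta)\ell(v)$, whose unique minimizer on $C_0$ is again $u$. □

**Theorem 3.1** *Assume (H). Let $A$ be hemicontinuous, monotone and inverse-monotone on $C$, with $A_0=C_0$. Then $\{x_n\}$ converges weakly to a point $u\in A_0$ satisfying (3.2). If $\{\beta_n\}$ converges, in particular if it is nonincreasing, then $u$ is the only element of $A_0$ satisfying (1.5).*

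*Proof* Since $C_0=A_0\ne\emptyset$, (2.6) implies (3.1), so Lemma 3.1 applies. Fix $v\in A_0$. By (2.6),

$$\phi(Tx_n,x_n)\le\phi(v,x_n)-\phi(v,Tx_n)\to0,$$

and Lemma 2.2 yields

$$\alpha\|Ax_n\|_*=\|Jx_n-JTx_n\|_*\to0. \tag{3.3}$$

Let $x_{n_i}\rightharpoonup u$. Then $u\in C$, and by Lemma 3.2 it remains to show that $Au=0$. For $y\in C$, monotonicity and (3.3) give

$$\langle Ay,y-u\rangle=\lim_{i\to\infty}\langle Ay,y-x_{n_i}\rangle\ge\lim_{i\to\infty}\langle Ax_{n_i},y-x_{n_i}\rangle=0 .$$

Take $y=u+t(v-u)$ with $0<t\le1$, divide by $t$, and let $t\to0$. Hemicontinuity gives $\langle Au,v-u\rangle\ge0$. Since $v$ is a pole, we also have $\langle Au,Tu-v\rangle\ge0$. Adding the two inequalities gives $\langle Au,Tu-u\rangle\ge0$, so $Au=0$ by (2.5). □

This proves [10, Theorem 3.1]. We now derive the other convergence results of that paper. The operator $A$ is called *strongly inverse-monotone* on $C$ if $\langle Ax-Ay,Tx-Ty\rangle\ge0$ for all $x,y\in C$.

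**Corollary 3.1** *Assume (H). If $A$ is hemicontinuous, monotone and strongly inverse-monotone on $C$, and $C_0\ne\emptyset$, then the conclusions of Theorem 3.1 hold.*

*Proof* Taking $y\in C_0$ in the definition gives $C_0\subseteq A_0$. The reverse inclusion always holds, so $A_0=C_0\neq\emptyset$. □

As in [10], $T$ is *nonexpansive* on $C$ if $\phi(Tx,Ty)\le\phi(x,y)$ for all $x,y\in C$. It is *strongly nonexpansive* on $C$ if, for some $\lambda>\alpha$,

$$\phi(Tx,Ty)\le\phi(x,y)-\alpha(\lambda-\alpha)\,\phi(J^{-1}Ax,J^{-1}Ay),\qquad x,y\in C. \tag{3.4}$$

The operator $A$ is *inverse strongly-monotone* on $C$ if it is inverse-monotone on $C$ and $T$ is nonexpansive on $C$.

**Theorem 3.2** *Assume (H) and one of the following conditions:*

(a) *$T$ is strongly nonexpansive on $C$ and $C_0\neq\emptyset$;*

(b) *$A$ is inverse strongly-monotone on $C$.*

*Then $\{x_n\}$ converges weakly to a point $u\in C_0$ satisfying (3.2). If $\{\beta_n\}$ converges, then $u$ is the only element of $C_0$ satisfying (1.5).*

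*Proof* In both cases $T$ is nonexpansive on $C$ and $C_0\ne\emptyset$; in case (b) the latter follows from $A_0\subseteq C_0$. Since $T$ fixes the points of $C_0$, (3.1) holds and Lemma 3.1 applies.

We have $\|Ax_n\|_*\to0$. In case (b) this follows exactly as (3.3) did, using any $v\in A_0$. In case (a), (3.4) with $x=v\in C_0$ and $y=x_n$ gives

$$\alpha(\lambda-\alpha)\|Ax_n\|_*^2\le\phi(v,x_n)-\phi(v,Tx_n)\to0 .$$

Let $x_{n_i}\rightharpoonup u$, so that $u\in C$. By nonexpansiveness and (2.1) with $w=x_n$,

$$\phi(u,x_n)\ge\phi(Tu,Tx_n)\ge\phi(Tu,x_n)+2\alpha\langle Ax_n,Tu-x_n\rangle .$$

The last term tends to zero. Applying (2.3) along $\{x_{n_i}\}$, we obtain $\phi(Tu,u)\le0$. Hence $Tu=u$, so $u\in C_0$, and Lemma 3.2 completes the proof. □

Case (a) contains Theorem 3.2 and Corollary 3.2 of [10]. Case (b) contains Theorem 3.3 of [10], and also its Corollary 3.3, by the argument used for Corollary 3.1 above. The two theorems in [10] assume that $C_0$ is closed and convex in order to obtain (1.5); that assumption is not needed here.
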